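# A sharp threshold for root-$J$ estimation of global effects from one Bernoulli allocation under heterogeneous Hawkes spillover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $J$ cells is treated independently with probability $\zeta$, and one point pattern is recorded. We determine how well this experiment estimates the long-run difference between treating every cell and treating none. The outcome is a subcritical, time-homogeneous linear Hawkes process with finite range, finite spatial resolution, bounded kernels, and baselines bounded above and below. No parameter is shared between cells. Event labels are latent, and regimes are linked only by requiring that a lineage confined to one treatment arm evolves as if the whole region were in that arm. Let $\rho_1$ and $\rho_0$ bound the branching ratios under treatment and control. If $\rho_1^2<\zeta<1-\rho_0^2$, an explicit estimator is root-$J$ consistent after follow-up of order $\log J$. Follow-up of any larger order gives asymptotic normality and valid confidence intervals. Under mild conditions on the constants defining the model class, no estimator is uniformly root-$J$ consistent for any other $\zeta$, however long the follow-up. Outside the closed interval, and with follow-up of order $\log^3J$, we find the minimax risk up to constants. Event times are essential: once cells may have four other neighbours, even error-free long-run rates never yield the root-$J$ rate. The risk upper bounds extend to spatially smooth kernels under polynomial follow-up.

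## 1 Introduction

A policy maker usually wants to compare a world in which an intervention is applied everywhere with one in which it is applied nowhere. An experiment supplies neither world. When events trigger further events, as infections and earthquakes do, a cascade can pass through treated and untreated areas many times. Every local outcome then depends on the whole allocation.

Kresin, Clark, Davis and Hazelton (2026) formulate this problem for spatiotemporal point processes with a static, cell-level treatment. They reach the all-or-nothing contrast through a parametric intensity model common to all regimes, and show that a hard-EM procedure contracts to a statistical floor. They argue that exact event data should be retained in place of counts, and they list weaker modelling assumptions as an important extension. This raises two questions. Can the contrast be estimated at the parametric rate without borrowing parameters across cells? Do event times provide something that aggregate outcomes cannot?

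The design-based literature works with one outcome per unit. Root-$n$ rates are available when interference stops at a bounded neighbourhood, and minimax theory for neighbourhood interference has been developed by Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026). Another approach bounds the order of interactions (Cortez, Eichhorn and Yu, 2022; Cortez-Rodriguez, Eichhorn and Yu, 2023). Cascades satisfy neither restriction. For interference that decays exponentially, Leung (2022) approaches the root-$n$ rate by randomising clusters of growing size. Methods that exploit the causal structure of contagion (Ogburn and VanderWeele, 2014) typically pool a common mechanism across units, as in Tchetgen Tchetgen, Fulcher and Shpitser (2021). Papadogeorgou, Imai, Lyall and Li (2022) allow arbitrary spillover for point patterns, but their treatment is reassigned over many periods.

We answer both questions for time-homogeneous Hawkes cascades whose mechanisms vary freely from cell to cell. A single Bernoulli allocation gives the root-$J$ rate exactly when
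$$\rho_1^2<\zeta<1-\rho_0^2 .$$
In particular, some Bernoulli design achieves this rate if and only if $\rho_0^2+\rho_1^2<1$. The threshold does not involve the number of neighbours of a cell. In contrast, the best exponent attainable from long-run rates is below $1/2$ and tends to zero as that number grows.

### 1.1 Overview of the approach

1. We write the all-treated event rate as a sum over lineages. The weight of a lineage involves only the cells that it visits.
2. We measure these weights at moments when the recent local history is empty or consists of one spontaneous event. Splicing such moments together gives exactly independent Poisson variables.
3. We keep the lineages that lie wholly in treated cells and weight them by inverse probabilities. Generation $k$ has mass of order $\rho_1^k$, and its lineages are kept with probability at least $\zeta^{k+1}$. Its contribution to the variance therefore behaves like $(\rho_1^2/\zeta)^k$.

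Exactness in the second step matters. A bias of order $1/T$ in each cell would not average out, and would require follow-up of order $\sqrt J$.

Several ingredients are classical. Inverse-probability counting of subgraphs goes back to Frank (1978). Klusowski and Wu (2018) prove minimax bounds for that problem by matching the laws of sampled subgraphs, and our lower bound follows the same principle. The splicing step is a Nelson–Aalen estimator (Aalen, 1978) whose information is fixed in advance, as in Novikov (1972). Its analysis uses the exponential martingale behind the multivariate time-change theorem (see Brown and Nair, 1988). Empty and single-event histories also appear in identifiability arguments for Hawkes processes, for example in Miscouridou and Sulem (2026).

Sections 2 and 3 give the framework and identification. Section 4 constructs the estimator, Section 5 states the main results, and Section 6 discusses their scope. Proofs are in the Supplement.

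## 2 Framework and causal estimands

Treatment starts at time $0$, and events are recorded on $(0,T]\times\mathcal S$. The region $\mathcal S$ is partitioned into cells $\mathcal S_1,\dots,\mathcal S_J$, and the reference measure $dx$ gives each cell mass one. There is a known symmetric adjacency relation. Each cell is adjacent to at most $\Delta$ cells, including itself.

The assignments $Z_j$ are independent Bernoulli$(\zeta)$ variables, with $0<\zeta<1$. Put $\zeta_1=\zeta$ and $\zeta_0=1-\zeta$. For an allocation $z$, let $z(x)$ be the status of the cell containing $x$. The cells of status $a$ form *arm $a$*. Given $Z=z$, the observed pattern has the law of the potential process $N^z$, with labels removed.

**Assumption 2.1 (Cascades).** For each $z$, $N^z$ is a linear Hawkes process, in the branching form of Hawkes and Oakes (1974), with latent labels in a countable set containing $0$ and $1$.

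- Immigrants arrive with intensity $\mu^{z(x)}(x)$, where $0<b\le\mu^a\le B$.
- An event at $(t,y)$ with label $l$ has Poisson children of label $k$ at $(t+s,x)$, with intensity $g^z_{kl}(s,x,y)$.
- The sum $\sum_k g^z_{kl}$ is at most $B$. It vanishes unless $0<s\le h$ and $x,y$ lie in adjacent cells.
- The history on $(-h,0]$ is fixed and has at most $B\log J$ events per cell. These events reproduce after time $0$ by the same rule.

**Assumption 2.2 (Pure lineages).** Immigrants in arm $a$ have label $a$. There are kernels $g^0,g^1$, not depending on $z$, such that
$$g^z_{ka}(s,x,y)=\mathbf 1\{k=a\}\,g^a(s,x,y)\qquad\text{whenever }z(x)=z(y)=a .$$

This assumption says nothing about a lineage after it crosses between arms. It holds for two non-interacting components, each seeded in its own arm and passing its label to all descendants. It also holds for *receiver models*, in which the intensity at $x$ is
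$$\mu^{z(x)}(x)+\sum_{t_i<t}g^{z(x)}(t-t_i,x,x_i)$$
and an event's label is the status of its cell. Receiver models are the linear continuous-time form of the outcome-spillover diagram in Kresin et al. (2026, Figure 1).

For a nonnegative kernel $G$, let $\|G\|$ be the larger of $\sup_y\int G(x,y)\,dx$ and $\sup_x\int G(x,y)\,dy$. For a matrix, use the largest absolute column or row sum. Define
$$G^a=\int_0^h g^a\,ds,\qquad H^z=\sup_l\sum_k\int_0^h g^z_{kl}\,ds .$$

**Assumption 2.3 (Subcriticality).** There are constants $L\ge1$ and $0<\rho_0,\rho_1\le\rho_*<1$ such that the iterated kernels satisfy $\|(G^a)^k\|\le L\rho_a^k$ and $\|(H^z)^k\|\le L\rho_*^k$ for all $a$, $z$ and $k\ge1$.

**Assumption 2.4 (Finite resolution).** Each cell is divided into $m$ known *sites* of mass $1/m$, and $g^a(s,x,y)$ depends on the parent location $y$ only through its site.

No smoothness in $s$ or $x$ is required, and different cells need have nothing in common. Proposition 5.7 replaces Assumption 2.4 by smoothness in $y$.

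**Definition 2.5 (All-or-nothing contrast).** Let
$$\psi_a=\lim_{T\to\infty}\frac{\mathbb E\,N^{(a,\dots,a)}((0,T]\times\mathcal S)}{JT},\qquad \psi=\psi_1-\psi_0 .$$

This is the long-run value, per cell and unit time, of the all-or-nothing DAITE of Kresin et al. (2026). Throughout, $c$ and $C$ denote positive constants depending only on $\zeta$ and the constants in the assumptions.

## 3 Identification

Write $\alpha,\beta$ for sites, and put
$$\mu^a_\alpha=\int_\alpha\mu^a(x)\,dx,\qquad G^a_{\alpha\beta}=\int_\alpha G^a(x,y)\,dx\quad(y\in\beta).$$
Sites have equal mass, so this matrix inherits the bounds in Assumption 2.3.

A *path* of length $|\pi|=k$ is a sequence of sites $\pi=(\alpha_0,\dots,\alpha_k)$ whose consecutive members lie in adjacent cells. Repetitions are allowed. Let $V(\pi)$ be the set of cells visited, and define
$$w_a(\pi)=\mu^a_{\alpha_0}\prod_{l=1}^k G^a_{\alpha_l\alpha_{l-1}},\qquad I_a(\pi)=\zeta_a^{-|V(\pi)|}\,\mathbf 1\{Z_j=a\text{ for all }j\in V(\pi)\}.$$

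Call an event at time $\tau$ *isolated* if no cell adjacent to its own has an event in $[\tau-h,\tau)$. For $t>2h$, consider the events during $[t-h,t)$ in the cells adjacent to cell $i$.

- Cell $i$ is *quiet* at $t$ if there are none.
- Cell $i$ is *exposed to site $\beta$ at lag $s$* if there is exactly one, and it is an isolated event in $\beta$ at time $t-s$.

These states are mutually exclusive, predictable, and observable without labels.

**Proposition 3.1 (Lineage representation).** Under Assumptions 2.1–2.4, the following hold.

(a) We have $\psi_a=J^{-1}\sum_\pi w_a(\pi)$. Hence $\psi_a^\circ=J^{-1}\sum_\pi w_a(\pi)I_a(\pi)$ has mean $\psi_a$.

(b) Suppose cell $i$ and site $\beta$ lie in arm $a$. Given the labelled history, the total intensity at $x\in\mathcal S_i$ is $\mu^a(x)$ when $i$ is quiet. It is $\mu^a(x)+g^a(s,x,\beta)$ when $i$ is exposed to $\beta$ at lag $s$.

Thus the weights that appear with a nonzero coefficient in $\psi_a^\circ$ are features of the observed regime.

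## 4 Estimation

Fix a batch size $R\in\mathbb N$, and set
$$K_a=\left\lfloor\frac{\log(J/\log J)}{\log(1/\zeta_a)}\right\rfloor,\qquad K=\max(K_0,K_1).$$

If cell $i$ is exposed to $\beta$ at lag $s$ at time $t$, the *rank* of $t$ is the number of times $t'\le t$ at which $i$ is exposed to $\beta$ at that same lag. Let $\alpha$ be a site of cell $i$, and let $\beta$ be a site of an adjacent cell in the same arm. Define two families of counts.

- For $1\le k\le K$, $A^k_{\alpha\beta}$ counts events in $\alpha$ at times when $i$ is exposed to $\beta$ with rank in $((k-1)R,kR]$.
- For $0\le k\le K$, $Q^k_\alpha$ counts events in $\alpha$ at times when $i$ is quiet and its accumulated quiet time lies in $(kRh,(k+1)Rh]$.

The counts are defined from the process on $(0,\infty)$. Call the record *complete* if, by time $T$, every such pair $(i,\beta)$ has seen every lag in $(0,h]$ at least $KR$ times and every cell has accumulated quiet time $(K+1)Rh$. Completeness is observable, and a complete record contains all the counts.

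**Proposition 4.1 (Exact Poisson measurements).** Suppose Assumptions 2.1–2.4 hold. Fix any allocation and any $K,R\ge1$.

(a) The counts are mutually independent Poisson variables. In arm $a$,
$$\mathbb EA^k_{\alpha\beta}=R(h\mu^a_\alpha+G^a_{\alpha\beta}),\qquad \mathbb EQ^k_\alpha=Rh\mu^a_\alpha .$$

(b) If $T\ge C_0m\{(K+1)R+\log(Jm)\}$, the record is complete with probability at least $1-J^{-3}$. The constant $C_0$ does not depend on $m$, and this part does not require $g^a$ to be constant on sites.

For a path contained in one arm, put
$$\hat w(\pi)=\frac{Q^0_{\alpha_0}}{Rh}\prod_{l=1}^{|\pi|}\frac{A^l_{\alpha_l\alpha_{l-1}}-Q^l_{\alpha_l}}{R}.$$
Different steps use different batches, so $\hat w(\pi)$ is unbiased even if the path repeats an edge. On a complete record, our estimator is
$$\hat\psi=\hat\psi_1-\hat\psi_0,\qquad \hat\psi_a=\frac1J\sum_{|\pi|\le K_a}\hat w(\pi)I_a(\pi).$$
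On an incomplete record, set $\hat\psi=0$. The estimator has polynomially many terms in $J$, and its truncation does not depend on the branching ratios.

## 5 Finite-sample theory

Put
$$\gamma_a=\frac{\log\rho_a}{\log\zeta_a},\qquad \gamma=\min(\gamma_0,\gamma_1).$$
Then $\gamma>1/2$ exactly when $\rho_1^2<\zeta<1-\rho_0^2$. Write $\|\cdot\|_2$ for the root mean square over the allocation and the point process.

**Theorem 5.1 (Upper bounds).** Under Assumptions 2.1–2.4 there are constants $R_0,C$ such that, for all large $J$, all $R\ge R_0$ and all $T\ge CR\log J$,
$$\|\hat\psi-\psi\|_2\le C\begin{cases}J^{-1/2}&\text{if }\gamma>1/2,\\ J^{-1/2}\log J&\text{if }\gamma=1/2\text{ and }R\ge\log^2J,\\ (J^{-1}\log J)^{\gamma}&\text{if }\gamma<1/2\text{ and }R\ge\log^2J.\end{cases}$$

### 5.1 When is the parametric rate attainable?

Let $\mathcal R(J,T)$ be the minimax root mean squared error over all adjacency relations and models satisfying Assumptions 2.1–2.4 with given constants. An estimator may use the adjacency relation, the allocation and the entire point pattern.

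Call the class *rich* if $\Delta\ge3$, $m\ge3$, $L>1$, $b<B$ and $Bh\ge m$.

**Theorem 5.2 (Lower bounds).** For a rich class, all large $J$ and every $T\in(0,\infty]$, we have $\mathcal R(J,T)\ge cJ^{-1/2}$. If $\gamma\le1/2$, then also
$$\mathcal R(J,T)\ge c\,(J^{-1}\log J)^\gamma .$$

**Corollary 5.3 (Sharp threshold).** For a rich class there is a constant $C$ such that:

(a) if $\gamma>1/2$ and $T\ge C\log J$, then $\mathcal R(J,T)\asymp J^{-1/2}$;

(b) if $\gamma<1/2$ and $T\ge C\log^3J$, then $\mathcal R(J,T)\asymp(J^{-1}\log J)^\gamma$;

(c) if $\gamma\le1/2$, then $\sqrt J\,\mathcal R(J,T)\to\infty$ for every choice of $T$.

At $\gamma=1/2$ our upper and lower bounds differ by a factor $\sqrt{\log J}$. We do not determine the exact order there.

For illustration, take $\rho_0=0.8$ and $\rho_1=0.2$, the branching ratios simulated by Kresin et al. (2026). Over the heterogeneous class, the root-$J$ rate requires $0.04<\zeta<0.36$. Balanced assignment gives the slower exponent $\gamma\approx0.32$. The arm with longer cascades needs the larger share of cells.

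### 5.2 Confidence intervals

Let $\sigma^2=J\operatorname{Var}(\psi_1^\circ-\psi_0^\circ)$ and $k_1=\lfloor\{\log\min(R,J)\}^{1/2}\rfloor$. On a complete record, let $\hat\sigma_a^2$ be the positive part of
$$\frac1J\sum_{|\pi|,|\pi'|\le k_1}\hat w(\pi)\hat w(\pi')I_a(\pi)I_a(\pi')\left(1-\zeta_a^{|V(\pi)\cap V(\pi')|}\right).$$
Otherwise set $\hat\sigma_a=0$.

**Theorem 5.4 (Inference).** Consider any sequence of models satisfying Assumptions 2.1–2.4 with fixed constants. Suppose $\gamma>1/2$, $J\to\infty$, $R\to\infty$ and $T\ge CR\log J$. Then $\sigma$ is bounded away from $0$ and $\infty$, and
$$\sqrt J(\hat\psi-\psi)/\sigma\ \Rightarrow\ N(0,1).$$
The interval $\hat\psi\pm\Phi^{-1}(1-\epsilon/2)(\hat\sigma_0+\hat\sigma_1)/\sqrt J$ has asymptotic coverage at least $1-\epsilon$. It is asymptotically at most $\sqrt2$ times as wide as the interval based on $\sigma$.

### 5.3 What is lost by aggregating over time?

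Let $Y_\alpha(z)=\lim_{T\to\infty}T^{-1}\mathbb E N^z((0,T]\times\alpha)$ be the long-run rate at site $\alpha$. These are the potential outcomes of an analysis with one outcome per unit. Let $\mathcal R_{\rm agg}(J)$ be the minimax risk when the analyst sees $Z$ and every $Y_\alpha(Z)$ without error, but no event times.

**Theorem 5.5 (Aggregate outcomes).** Suppose the class is rich and $\Delta\ge5$. Put $q=\lfloor(\Delta-1)/2\rfloor$ and $\rho=\min(\rho_0,\rho_1)$. For all large $J$,
$$\mathcal R_{\rm agg}(J)\ge\frac{c\,J^{-\gamma_{\rm agg}}}{\log J},\qquad \gamma_{\rm agg}=\frac{\log(1/\rho)}{2\log(1/\rho)+\log q}<\frac12 .$$

When $\gamma>1/2$, event times from a window of length $O(\log J)$ therefore outperform exact long-run rates by a power of $J$.

### 5.4 Spatial scale

On a grid, the threshold can be avoided by randomising blocks of a fixed size.

**Proposition 5.6 (Bounded clusters suffice).** Suppose Assumptions 2.1–2.4 hold and the cells form a $d$-dimensional cubic grid, with adjacency at sup-distance at most one. Assign treatment independently to cubes of side $\ell$, where $\ell>2^{d-1}/\gamma$ is fixed. In the estimator, let $V(\pi)$ be the set of cubes visited, and take $K_a=\lceil\log J/\log(1/\rho_*)\rceil$. Then $\|\hat\psi-\psi\|_2\le CJ^{-1/2}$ for $R\ge R_0$ and $T\ge CR\log J$. The constants may also depend on $d$ and $\ell$.

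Finite resolution can be dropped at the cost of longer follow-up.

**Proposition 5.7 (Smooth kernels).** Return to the Bernoulli design and suppose Assumptions 2.1–2.3 hold. Suppose that, for some $\nu>0$ and every power of two $m$, each cell has a known partition into $m$ sites of equal mass such that
$$|g^a(s,x,y)-g^a(s,x,y')|\le Bm^{-\nu}\quad\text{whenever $y,y'$ share a site}.$$
Then $m$ and $R$ can be chosen so that $\hat\psi$, clipped to $[-J,J]$, satisfies the three bounds of Theorem 5.1 whenever $T\ge J^{C}$.

## 6 Discussion

Under outcome spillover, event times reveal the links along which treatment effects travel. Randomisation then samples those links, which removes the need to assume that different cells share a mechanism. The inequality $\rho_a^2<\zeta_a$ says that long lineages lose squared mass faster than they lose sampling probability.

The results require randomised assignment, additive triggering and time-homogeneous mechanisms. They do not apply to the observational Oklahoma study of Kresin et al. (2026). Assumption 2.2 also excludes label switching along a lineage that stays within one arm. Finally, the constant in the follow-up requirement grows exponentially with local activity, because the estimator waits for quiet periods. The construction is therefore best suited to locally sparse patterns. Better constants, nonlinear triggering and time-varying baselines are left open.

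# Supplement

## S1 Proofs

### S1.1 Lineage representation

*Proof of Proposition 3.1.* Under $(a,\dots,a)$, every immigrant and all its descendants have label $a$. Immigrants arriving in unit time produce on average
$$\mathbf 1^\top(G^a)^k\mu^a=\sum_{|\pi|=k}w_a(\pi)\le JBL\rho_a^k \tag{S1}$$
events of generation $k$, each within time $kh$ of its immigrant ancestor. The pre-treatment events have finite expected progeny. Dominated convergence gives the formula for $\psi_a$. Since $\mathbb EI_a(\pi)=1$, (a) follows.

An isolated event has no possible parent. It is therefore an immigrant, and carries the label of its arm. A quiet cell has no possible parent for a new event, while an exposed cell has exactly this one. Assumption 2.2 gives (b). ∎

### S1.2 Exact Poisson measurements

*Proof of Proposition 4.1(b).* Constants in this proof do not depend on $m$. Fix a cell $i$ and a site $\beta$ in an adjacent cell. Let $U$ be the union of the cells within graph distance two of $i$. Write $H=H^z$ and $H^\top f(y)=\int H(x,y)f(x)\,dx$. Fix $\kappa\in(1,1/\rho_*)$, and put
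$$v=\sum_{k\ge0}(H^\top)^k\mathbf 1_U,\qquad v'=\sum_{k\ge0}(\kappa H^\top)^kv .$$
By Assumption 2.3, both functions have supremum and integral at most $C$. For $f\ge0$, Assumption 2.1 gives
$$\sum_j\sup_{\mathcal S_j}H^\top f\le Bh\Delta\int f .$$
The identities $v=\mathbf 1_U+H^\top v$ and $v'=v+\kappa H^\top v'$ then show that $\sum_j\sup_{\mathcal S_j}v'\le C$.

**Step 1: total local activity.** Choose $\theta>0$ so that $e^{\theta v'}\le1+\kappa\theta v'$ everywhere. We claim that the cluster of an event at $y$, with any label, satisfies
$$\mathbb E\exp\Big\{\theta\sum_{x\in\text{cluster}}v(x)\Big\}\le e^{\theta v'(y)} .$$
This holds for the cluster truncated at generation zero. If it holds at one truncation depth, the Poisson exponential formula bounds the next by
$$\exp\{\theta v+H^\top(e^{\theta v'}-1)\}\le\exp\{\theta v+\kappa\theta H^\top v'\}=e^{\theta v'} .$$
Monotone convergence proves the claim.

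Let $W$ be the sum of $v$ over all events in $(-h,T]$. Applying the claim to the immigrants and to the fixed history gives $\mathbb Ee^{\theta W}\le e^{C(T+\log J)}$. Hence, for $T\ge\log J$,
$$\mathbb P(W>CT)\le e^{-T}. \tag{S2}$$

**Step 2: good windows.** Put $t_n=5hn$. Call window $n$ *good* if $(t_n,t_{n+1}]\times U$ contains exactly one event, and that event lies in $(t_n+3h,t_n+4h]\times\beta$. A good window exposes $i$ to $\beta$ at every lag in $(0,h]$. It also gives $i$ at least $h$ units of quiet time.

Given the labelled history up to $t_n$, later events form a Poisson cluster process. Its roots are the new immigrants and the later children of existing events. Let $W_n$ be the sum of $v$ over the events in $(t_n-h,t_n]$. A cluster rooted at $x$ has on average at most $v(x)$ events in $U$, and $H^\top v\le v$. The number of clusters meeting $(t_n,t_{n+1}]\times U$ is therefore Poisson with mean at most $5hB\int v+W_n$.

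Among these clusters, the childless immigrants in $(t_n+3h,t_n+4h]\times\beta$ have mean number at least $(bh/m)e^{-Bh\Delta}$. The window is good if exactly one cluster meets it and that cluster is of this kind. So the conditional probability $p_n$ of a good window satisfies
$$p_n\ge(c/m)e^{-W_n}.$$

**Step 3: counting good windows.** Sum over the $\lfloor T/5h\rfloor$ windows in $(0,T]$. Since $\sum_nW_n\le W$, Jensen's inequality gives $\sum_np_n\ge cT/m$ on $\{W\le CT\}$.

The exponential of the partial sums of $p_n/2-\mathbf 1\{n\text{ good}\}$ is a supermartingale, because $1-(1-e^{-1})p\le e^{-p/2}$. Together with (S2), this bounds the probability of fewer than $n_0$ good windows by
$$e^{n_0-cT/m}+e^{-T}.$$
Take $n_0=(K+1)R$ and a union bound over the at most $J\Delta m$ pairs $(i,\beta)$. This proves (b). Letting $T\to\infty$ also shows that the record is eventually complete almost surely. ∎

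*Proof of Proposition 4.1(a).* Each count has the form $N(E_r)$ for a predictable set $E_r\subset(0,\infty)\times\mathcal S$, and these sets are disjoint.

Fix $(i,\beta)$ and a rank at most $KR$. By eventual completeness, the map from time to lag is a bijection from the times of that rank onto $(0,h]$. It is piecewise a translation, so it preserves Lebesgue measure. By Proposition 3.1(b), the total compensator of $A^k_{\alpha\beta}$ is therefore
$$R\int_0^h\!\!\int_\alpha\{\mu^a(x)+g^a(s,x,\beta)\}\,dx\,ds=R(h\mu^a_\alpha+G^a_{\alpha\beta}).$$
The total compensator of $Q^k_\alpha$ is $Rh\mu^a_\alpha$. Thus each $E_r$ has a deterministic total compensator $c_r$.

Let $N_r(t)$ and $\Lambda_r(t)$ be the count and compensator of $E_r$ up to time $t$. The $N_r$ have no common jumps. For $u_r\in(0,1]$, the process
$$\prod_r u_r^{N_r(t)}\exp\{(1-u_r)\Lambda_r(t)\}$$
is a stochastic exponential bounded by $\exp(\sum_rc_r)$, and hence a martingale. Letting $t\to\infty$ gives
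$$\mathbb E\prod_ru_r^{N(E_r)}=\prod_re^{c_r(u_r-1)},$$
the generating function of independent Poisson variables. ∎

### S1.3 Variance of the lineage sums

By Proposition 4.1(a), we may realise the counts as the relevant entries of an array of independent Poisson variables that is indexed by arm, sites and batch, and is independent of $Z$. This defines $\hat w_a(\pi)$ for both arms and every path of length at most $K$.

In S1.3 and S1.4 we analyse the estimator computed from this array. It equals the actual estimator on a complete record. Since $|\psi|\le C$, incomplete records add at most $CJ^{-3}$ to the mean squared error.

Fix $a$, and let
$$X_k=J^{-1}\sum_{|\pi|=k}\hat w_a(\pi)I_a(\pi).$$
Define $X_k^\circ$ in the same way with the true weights. Both have mean $J^{-1}\sum_{|\pi|=k}w_a(\pi)$.

**Lemma S1.1.** There is a constant $C_1$ such that, if $\varrho=\rho_a+C_1R^{-1/2}\le(1+\rho_a)/2$, then for $0\le k'\le k''\le K$,
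$$\operatorname{Var}\Big(\sum_{k=k'}^{k''}X_k\Big)\le\frac CJ\sum_{k=k'}^{k''}(k+1)\Big(\frac{\varrho^2}{\zeta_a}\Big)^k .$$
For $X_k^\circ$, the bound holds for every $k''$, with $\varrho=\rho_a$ and with $C$ independent of $m$.

*Proof.* Put
$$\bar\mu_\alpha=\|Q^0_\alpha/(Rh)\|_2,\qquad \bar G_{\alpha\beta}=\|(A^1_{\alpha\beta}-Q^1_\alpha)/R\|_2 ,$$
with $\bar G_{\alpha\beta}=0$ for sites in non-adjacent cells. Then $\bar\mu_\alpha\le C$ and $0\le\bar G_{\alpha\beta}-G^a_{\alpha\beta}\le CR^{-1/2}$. Hence $\varepsilon=\|\bar G-G^a\|\le CR^{-1/2}$. Expanding the $k$th power in factors $G^a$ and $\bar G-G^a$ gives
$$\|\bar G^k\|\le\sum_{j=0}^k\binom kjL^{j+1}\varepsilon^j\rho_a^{k-j}\le L\varrho^k .$$

The batches are independent, so
$$\bar w(\pi):=\|\hat w_a(\pi)\|_2=\bar\mu_{\alpha_0}\prod_l\bar G_{\alpha_l\alpha_{l-1}} .$$
Summing over the position at which a path visits cell $j$ yields
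$$\sum_{|\pi|=k,\ j\in V(\pi)}\bar w(\pi)\le\sum_{l=0}^k\sum_{\alpha\subset\mathcal S_j}(\bar G^l\bar\mu)_\alpha\,(\mathbf 1^\top\bar G^{k-l})_\alpha\le C(k+1)\varrho^k . \tag{S3}$$

Take paths $\pi,\pi'$ of lengths $k\le l$ that share $n$ cells. If $n=0$, their terms are independent. Otherwise $\mathbb E\{I_a(\pi)I_a(\pi')\}=\zeta_a^{-n}$, and the Cauchy–Schwarz inequality bounds their covariance above by $\bar w(\pi)\bar w(\pi')\zeta_a^{-n}$.

For $1\le n\le k+1$ we have $(k+1)/n\le k+2-n$. Since $\sup_{j\ge0}(j+1)\zeta_a^j<\infty$, it follows that
$$\zeta_a^{-n}\le Cn\,\zeta_a^{-k}/(k+1).$$
Write $n=\sum_j\mathbf 1\{j\in V(\pi)\}\mathbf 1\{j\in V(\pi')\}$ and apply (S3) to both paths. This gives
$$\operatorname{Cov}(X_k,X_l)\le CJ^{-1}(l+1)\varrho^{k+l}\zeta_a^{-k}.$$
Summation over $l\ge k$ proves the bound.

For $X_k^\circ$, repeat the argument with $G^a,\mu^a$ in place of $\bar G,\bar\mu$. Since $\mu^a_\alpha\le B/m$, the constant in (S3) is then at most $BL^2$. ∎

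*Proof of Theorem 5.1.* The condition on $T$ allows us to apply Proposition 4.1(b). By (S1), the absolute bias of $\hat\psi_a$ is at most
$$C\rho_a^{K_a}\le C(J^{-1}\log J)^{\gamma_a}.$$

If $\gamma_a>1/2$, choose $R_0$ so that Lemma S1.1 applies with $\varrho^2<\zeta_a$. The variance is then at most $C/J$, and the bias is $o(J^{-1/2})$.

If $R\ge\log^2J$, then $\varrho^{2k}\le C\rho_a^{2k}$ for $k\le K_a$. For $\gamma_a=1/2$, the variance is at most $CK_a^2/J$. For $\gamma_a<1/2$, it is at most
$$CJ^{-1}K_a\zeta_a^{-K_a}\rho_a^{2K_a}\le C\rho_a^{2K_a}.$$
Adding the errors of the two arms completes the proof. ∎

*Proof of Proposition 5.6.* Any $\ell$ consecutive steps meet at most $2^d$ cubes. A path of length $k$ therefore meets at most $2^d(k/\ell+1)$ cubes. Terms whose paths share no cube are independent. Summing (S3) over the cells of each cube gives
$$\operatorname{Var}(X_k)\le CJ^{-1}(k+1)^2\big(\varrho^2\zeta_a^{-2^d/\ell}\big)^k .$$
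The condition on $\ell$ says that $\rho_a^2<\zeta_a^{2^d/\ell}$ for both arms. For large $R_0$, the standard deviations therefore sum to $O(J^{-1/2})$. The bias is $O(J^{-1})$. ∎

### S1.4 Asymptotic normality

We use the following bound of Baldi and Rinott (1989). Consider a sum, with variance $s^2$, of $n$ variables bounded by $A$ whose dependency graph has maximal degree at most $D$, where $D\ge1$. The Kolmogorov distance between the standardised sum and $N(0,1)$ is at most an absolute constant times $(nD^2A^3/s^3)^{1/2}$.

*Proof of Theorem 5.4.* We have
$$\sigma_a^2:=J\operatorname{Var}\psi_a^\circ=\frac1J\sum_{\pi,\pi'}w_a(\pi)w_a(\pi')\big(\zeta_a^{-|V(\pi)\cap V(\pi')|}-1\big).$$
Lemma S1.1 gives $\sigma_a\le C$. The paths of length zero give $\sigma_a^2\ge b^2(\zeta_a^{-1}-1)$. Also, $\operatorname{Cov}\{I_1(\pi),I_0(\pi')\}$ is $-1$ if the paths share a cell and $0$ otherwise. Hence $\sigma^2\ge\sigma_0^2+\sigma_1^2$, and
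$$\sigma\le\sigma_0+\sigma_1\le\sqrt2\,\sigma. \tag{S4}$$

Fix $k_0$. By Lemma S1.1, the paths longer than $k_0$ contribute standard deviation at most $\epsilon(k_0)J^{-1/2}$ to each of $\hat\psi_a$ and $\psi_a^\circ$, where $\epsilon(k_0)\to0$ as $k_0\to\infty$.

There are $O(J)$ paths of length at most $k_0$, and each shares a cell with $O(1)$ others. For these paths, $\hat w_a-w_a$ has mean zero and $\|\hat w_a-w_a\|_2=O(R^{-1/2})$. Replacing their estimated weights by the true weights thus changes the sum by $O\{(RJ)^{-1/2}\}$ in $L^2$.

The resulting truncated contrast is $J^{-1}$ times a sum of $O(J)$ bounded variables. That sum has variance of order $J$ and a dependency graph of bounded degree, so it is asymptotically normal. Let $J\to\infty$ and then $k_0\to\infty$. The bias is $o(J^{-1/2})$, so the normal limit follows.

The sum defining $\hat\sigma_a^2$ runs over at most $JC^{k_1}$ intersecting pairs of paths. Replacing its estimated weights by the true weights changes it by at most $C^{k_1}R^{-1/2}$ in $L^1$. The resulting statistic has variance at most $C^{k_1}/J$ and mean
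$$J\operatorname{Var}\Big(\sum_{k\le k_1}X_k^\circ\Big)=\sigma_a^2+o(1).$$
By the choice of $k_1$, $\hat\sigma_a-\sigma_a\to0$ in probability. The statements about the interval now follow from (S4). ∎

### S1.5 Lower bounds

All models in this section are receiver models with an empty pre-treatment history. Given $Z$, the law of the data depends on each cell only through its baseline and incoming kernel *under its assigned status*.

Name three sites of each cell $+$, $-$ and $\circ$. A *link of mass $p\le1$* from site $\beta$ to site $\alpha$ is the kernel equal to $pm/h\le B$ on $(0,h]\times\alpha\times\beta$. Baselines equal $\mu_*=(b+B)/2$ unless stated otherwise. Given $\rho$, set
$$\eta=\min\{\rho(L-1),\,(B-b)/(B+b)\}.$$

Under every allocation, the site matrices below have the form $\rho P+\eta E$ with $\|P\|,\|E\|\le1$. Here $P$ connects $\pm$ sites, and $E$ leads from them to $\circ$ sites, which have no children. Thus $PE=E^2=0$, and
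$$\|(\rho P+\eta E)^k\|\le\rho^k+\eta\rho^{k-1}\le L\rho^k .$$
So all the models belong to the class.

*Proof of Theorem 5.2.* First take no links, and let $\mu^1=\mu_*(1+\eta u_j)$ on cell $j$, where the $u_j$ are independent uniform signs and $\eta$ is defined with $\rho=\rho_1$. Given the data, the signs of the untreated cells remain independent and uniform. The expected posterior variance of $\psi$ is at least $\mu_*^2\eta^2\zeta_0/J$. This proves the first bound.

Now suppose $\gamma_a=\gamma\le1/2$, and put $\rho=\rho_a$. Let $n$ be the smallest positive even integer with $(J/n)\zeta_a^n\le1/4$. Then $n\asymp\log J$ and
$$\rho^n\asymp(J^{-1}\log J)^\gamma .$$

**Construction.** Arrange the cells in $\lfloor J/n\rfloor$ rings of length $n$, leaving any remainder unlinked. Each ring can be drawn as a two-row strip of squares. Status $1-a$ has no links.

Under status $a$, cell $i$ of a ring is described by two signs $(s_i,u_i)$. For $e=\pm$, its site $e$ has baseline $\mu_*(1+\eta eu_i)$ and receives a link of mass $\rho$ from site $es_i$ of cell $i-1$. Its site $\circ$ receives a link of mass $\eta$ from its own site $+$.

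For $\theta=\pm1$, define a prior by drawing all the $s_i$ independently and uniformly, and setting, in each ring,
$$u_i=\theta Ss_i,\qquad S=\prod_{l=1}^ns_l .$$

**Indistinguishability.** For any proper subset $F$ of a ring, the vector $((s_i)_{i\in F},\theta S)$ is uniform under both priors. The law of $(s_i,u_i)_{i\in F}$ therefore does not depend on $\theta$. Unless some ring lies wholly in arm $a$, the two marginal laws of the data given $Z$ coincide. Their total variation distance is thus at most $(J/n)\zeta_a^n\le1/4$, for every $T$.

**Separation.** Consider the allocation $(a,\dots,a)$. The sum $Y_{i,+}+Y_{i,-}$ does not depend on the signs. The half-difference $d_i=(Y_{i,+}-Y_{i,-})/2$ satisfies
$$d_i=\mu_*\eta u_i/m+\rho s_id_{i-1},$$
and $Y_{i,\circ}$ is a constant plus $\eta d_i$. Consequently, for a constant $\psi_*$ and with indices modulo $n$,
$$\psi_a=\psi_*+\frac{\mu_*\eta^2}{mJ}\sum_{\text{rings}}\Xi,\qquad \Xi=\theta\sum_{i=1}^n\sum_{k\ge0}\rho^kS\,s_is_{i-1}\cdots s_{i-k}.$$

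The product $S\,s_i\cdots s_{i-k}$ has mean one if $k+1$ is an odd multiple of $n$, and mean zero otherwise. The two prior means of $\psi_a$ are therefore $\psi_*\pm\delta$, with $\delta\ge c\rho^n$.

The products with $k\le n-2$ are orthonormal, and the remaining terms of $\Xi$ total $O(n\rho^n)$. Hence $\operatorname{Var}\Xi\le Cn$. The rings are independent, so each prior variance of $\psi_a$ is at most $C/J$. The value $\psi_{1-a}$ is fixed.

**Conclusion.** Since $J\delta^2\ge c\log J$, Chebyshev's inequality shows that $\psi$ is within $\delta/2$ of its prior mean with probability tending to one. Given any estimator, guess $\theta$ by choosing the nearer prior mean. By the total variation bound, this guess is wrong with average probability at least $3/8$. The estimation error is therefore at least $\delta/2$ with average probability at least $3/8-o(1)$. ∎

Corollary 5.3 follows from Theorem 5.2 and from Theorem 5.1 with $R=\lceil R_0\rceil$ or $R=\lceil\log^2J\rceil$.

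*Proof of Theorem 5.5.* By exchanging the arms if necessary, assume $\zeta\le1/2$. Put $\phi(1)=1$ and $\phi(0)=-\zeta/(1-\zeta)$. Then $|\phi|\le1$ and $\mathbb E\phi(Z_j)=0$.

**Construction.** For odd $n$, form $\lfloor J/\{q(n+1)\}\rfloor$ strips. Each strip has layers $0,\dots,n$ of $q$ cells, and cells in consecutive layers are adjacent.

In layer $0$, site $e=\pm$ has baseline $\mu_*(1+\eta e)$. In later layers, site $e'=\pm$ of cell $i$ receives, from site $e=\pm$ of each cell in the previous layer, a link of mass
$$\frac{\rho}{2q}\{1+ee'\phi(z_i)\}.$$

Choose one cell $i_*$ in layer $n$. Under either status, its site $\circ$ receives a link of mass $\eta$ from its own site $\theta\in\{+,-\}$, where $\theta$ is common to all strips. Give this $\circ$ site the same random baseline under both statuses. Draw these baselines independently across strips from a fixed density, supported in $[b,B]$, with finite Fisher information for location.

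**Rates.** The sums $Y_{i,+}+Y_{i,-}$ depend on neither $z$ nor $\theta$. The half-difference in cell $i$ equals $\rho\phi(z_i)$ times the average half-difference in the previous layer. Let $\bar\phi_l$ be the average of $\phi(z_j)$ over layer $l$. The half-difference at $i_*$ is then
$$d(z)=\frac{\mu_*\eta}{m}\,\rho^n\,\phi(z_{i_*})\prod_{l=1}^{n-1}\bar\phi_l,\qquad\text{so that}\qquad \mathbb E\,d(Z)^2\le C(\rho^2/q)^n .$$

The only rate in the strip that depends on $\theta$ is $Y_{i_*,\circ}$. It is the sum of the random baseline mass, a constant, and $\theta\eta d(z)$. Finite Fisher information bounds the squared Hellinger distance between its two conditional laws by $Cd(z)^2$.

Summing over strips and averaging over $Z$ bounds the squared Hellinger distance between the two experiments by $CJ(\rho^2/q)^n$. Choose the smallest odd $n$ that makes this at most $1/4$. The total variation distance is then at most $1/2$, while $n\asymp\log J$ and $\rho^n\asymp J^{-\gamma_{\rm agg}}$.

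**Conclusion.** The random baselines cancel in $\psi$. Each strip contributes
$$\frac{\theta\mu_*\eta^2}{mJ}\,\rho^n\{1-\phi(0)^n\},$$
and $1-\phi(0)^n\ge1$ because $n$ is odd. The two values of $\psi$ therefore differ by at least $c\rho^n/n$. Any test between them errs with average probability at least $1/4$, which proves the bound. ∎

### S1.6 Smooth kernels

*Proof of Proposition 5.7.* Constants in this proof do not depend on $m$. Put $\delta=J^{-2}$, let $m$ be the smallest power of two with $Bm^{-\nu}\le\delta$, and take $R=J^9m^4$. By Proposition 4.1(b), the record is complete with probability at least $1-J^{-3}$ when $T\ge J^C$.

Choose a point $y_\beta$ in each site, and define
$$\underline g^a(s,x,y)=\{g^a(s,x,y_\beta)-\delta\}_+\qquad(y\in\beta).$$
Then $g^a-2\delta\le\underline g^a\le g^a$, and $\underline g^a$ has finite resolution. Its site matrix $\underline G$ satisfies $\|\underline G^k\|\le L\rho_a^k$. By the resolvent identity, its long-run rate per cell differs from $\psi_a$ by at most $C\delta$.

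Let $\underline w$ be the corresponding path weights, and put
$$\tilde\psi_a=J^{-1}\sum_{|\pi|\le K_a}\underline w(\pi)I_a(\pi).$$
By (S1) and the last part of Lemma S1.1, $\tilde\psi_1-\tilde\psi_0$ estimates $\psi$ within the bounds of Theorem 5.1.

The change of variables in S1.2 shows that the total compensator of $A^k_{\alpha\beta}$ is within $2Rh\delta/m$ of $R(h\mu^a_\alpha+\underline G_{\alpha\beta})$. The total compensator of $Q^k_\alpha$ is still $Rh\mu^a_\alpha$. Each count minus its compensator has second moment at most $CR$, and there are at most $CKJm^2$ counts. By Chebyshev's inequality, with probability at least $1-J^{-3}$, all these differences are at most $R\delta/m$ in absolute value.

On this event, every factor of $\hat w$ is within $C\delta/m$ of the corresponding factor of $\underline w$. Let $F$ be the matrix with entries $C\delta/m$ for sites in adjacent cells, and let $f$ be the vector with all entries $C\delta/m$. Then $\|F\|\le C\delta$, and on a complete record
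$$|\hat\psi_a-\tilde\psi_a|\le\frac{\zeta_a^{-K_a-1}}{J}\,\mathbf 1^\top\big\{(I-\underline G-F)^{-1}(\mu^a+f)-(I-\underline G)^{-1}\mu^a\big\}\le CJ\delta=\frac CJ .$$

For large $J$, clipping to $[-J,J]$ cannot increase the error. After clipping, the two exceptional events add at most $CJ^2\cdot J^{-3}$ to the mean squared error. ∎
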